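# The Price of Block Heterogeneity in Minimax Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-block minimax bilevel optimization, all blocks share the maximization variable. The first-order analysis of Yang, Si, Lyu and Ji (NeurIPS 2024) assumes a uniform bound $\sigma^2$ on how much the blocks' gradients in that variable disagree. We determine what this assumption is worth. We use their regularity conditions with fixed constants, exact gradients of randomly sampled blocks, and bounded heterogeneity at the starting point. We count the block samples needed to reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ when the number of blocks is large.

Among methods that, like theirs, evaluate each sampled block at one upper-level point, the optimal count in high dimension is $\widetilde\Theta(\min\{\sigma^2,\epsilon^{-1/2}\}\,\epsilon^{-7/4})$ for every $\sigma\in[1,\infty]$. Their partial-participation rate $\epsilon^{-3}$ therefore improves to $\epsilon^{-7/4}$ with the assumption and to $\epsilon^{-9/4}$ without it, and no further up to logarithms. If a block may be evaluated at two points, $\widetilde O(\epsilon^{-3/2})$ samples suffice without the assumption. A scalar example shows that this is optimal up to logarithms among all algorithms.

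## 1 Introduction

We consider the problem

$$\min_x\max_y\ F(x,y):=\frac1n\sum_{i=1}^n f_i\big(x,y,z_i^*(x)\big),\qquad z_i^*(x)=\arg\min_z g_i(x,z), \tag{1}$$

where $f_i$ is strongly concave in $y$ and $g_i$ is strongly convex in $z$. Write $y^*(x)$ for the maximizer and $\Phi(x)=F(x,y^*(x))$.

Yang, Si, Lyu and Ji [1] gave two fully first-order methods for (1), FOSL and MemCS. MemCS targets few-shot learning, where blocks are numerous and each block's gradients are exact. Sampling $P$ blocks per round, it has sample complexity $\widetilde O(P^{2/5}\epsilon^{-3})$.

Because $y$ is shared, the gradient of one block need not be small at $y^*(x)$. Assumption 4.6 of [1] bounds the resulting heterogeneity

$$\mathcal H(x):=\frac1n\sum_{i=1}^n\big\|\nabla_y f_i\big(x,y^*(x),z_i^*(x)\big)\big\|^2$$

uniformly in $x$. The authors note that this condition is new and that their approach requires it. We ask whether the problem itself requires it, and how far the rate can be improved with and without it.

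- **A tight rate for the access pattern of [1].** If each sampled block is evaluated at one pair $(x,y)$, the optimal number of samples under $\sup\mathcal H\le\sigma^2$ is $\widetilde\Theta(\min\{\sigma^2,\epsilon^{-1/2}\}\epsilon^{-7/4})$. Dropping the assumption thus costs a factor $\epsilon^{-1/2}$.
- **A hard function inside a bounded ball.** The Lipschitz condition in [1] limits how far $y^*$ can follow $x$, which obstructs the usual zero-chain. Our lower bound uses a binary counter that fits $\widetilde\Omega(\epsilon^{-3/4})$ sequential stages into a ball of constant radius.
- **A second point removes the assumption.** Heterogeneity can grow at most linearly with distance. An estimator with dyadic anchors exploits this and needs $\widetilde O(\epsilon^{-3/2})$ samples with no uniform bound on $\mathcal H$. No algorithm needs fewer than $\Omega(\epsilon^{-3/2})$.

| Access to a sampled block | $\sigma=O(1)$ | No uniform bound |
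|---|---|---|
| One point, MemCS [1] | $\widetilde O(P^{2/5}\epsilon^{-3})$ | none |
| One point, this paper | $\widetilde\Theta(\epsilon^{-7/4})$ | $\widetilde\Theta(\epsilon^{-9/4})$ |
| Two or more points, this paper | $\widetilde O(\epsilon^{-3/2})$ | $\widetilde\Theta(\epsilon^{-3/2})$ |

All entries use fixed problem constants, exact block gradients and $\mathcal H(0)=O(1)$. The upper bounds hold for every $n$ and every dimension. The lower bounds assume $n\ge\epsilon^{-5}$, and the one-point lower bound needs high dimension.

## 2 Related Work

All rates below refer to the squared gradient norm.

**(Minimax) bilevel optimization.** Hu, Zhong and Yang [2] treat the case where each block has its own maximization variable, so that $\mathcal H$ plays no role. The penalty gradient we use comes from [3, 4]. For one block with noisy gradients, the optimal rate is now known to be $\epsilon^{-3}$ [5, 6, 7]. That barrier comes from noise in the lower-level gradients, which is absent here. Tight minimax bounds under bounded variance appear in [8]. Finite-sum methods [9, 10] avoid heterogeneity bounds by paying for passes over all $n$ components.

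**Stochastic optimization and growing variance.** Under variance $\sigma^2$, the rates for smooth problems are $\sigma^2\epsilon^{-2}$ with one point per sample and $\sigma\epsilon^{-3/2}$ with two [11]. For a Lipschitz Hessian, the one-point rate is $\epsilon^{-7/4}$ [12, 13]. Substituting our worst-case variance $\sigma^2\approx\epsilon^{-1/2}$ into the first two rates gives $\epsilon^{-5/2}$ and $\epsilon^{-7/4}$, and we improve both. The third does not apply directly, since $\Phi$ need not have a Lipschitz Hessian.

The closest work in spirit is that of Fazla et al. [14], who obtain $\epsilon^{-3}$ and $\epsilon^{-2}$ for minimization when the variance grows quadratically with distance. The device of forcing a long trip on which the noise grows should be credited to that setting. The rare-event oracles in [11, 12] are not gradients of uniformly smooth blocks, so those lower bounds do not cover (1).

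**Borrowed tools.** Sequential hidden directions come from [15], and hiding a dense direction in weak noise resembles [16]. A different recursive hard instance appears in [7]. Extrapolated averaging is from [13, 17]. Dyadic estimation follows the binary-tree mechanism [18] and its use for variance reduction in [19]. Our splitting over penalty levels is a form of multilevel Monte Carlo, used for bilevel problems in [20].

## 3 Algorithms

Throughout this section $\tau$ is a small multiple of $\sqrt\epsilon$, and $L$ and $\sigma$ are the constants of Section 4.1. Put

$$T=\lceil\tau^{-2}\rceil,\qquad \bar\sigma^2=\min\{\sigma^2,1/\tau\}.$$

### 3.1 Reduction to a Minimax Problem

Let $F_i(x,y)=f_i(x,y,z_i^*(x))$ and $p=(x,y)$. For $\lambda\ge\lambda_0:=2L^2$, let $z_i^\lambda$ minimize $f_i(x,y,\cdot)+\lambda g_i(x,\cdot)$, and define

$$G_i^\lambda(p)=\nabla_xf_i(x,y,z_i^\lambda)+\lambda\big(\nabla_xg_i(x,z_i^\lambda)-\nabla_xg_i(x,z_i^*)\big).$$

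This approximates $\nabla_xF_i$. Both $G_i^\lambda(p)$ and $\nabla_yF_i(p)$ are computed by gradient descent in $z$ from zero, with $p$ fixed. No block-specific state is retained.

Both methods share one outer loop. Start at $p_0=(0,0)$. Given an estimate $m_t=(m_t^x,m_t^y)$ of $\nabla F(p_t)$, set

$$x_{t+1}=x_t-c\tau\frac{m_t^x}{\|m_t^x\|},\qquad y_{t+1}=y_t+\tau\frac{m_t^y}{\|m_t^y\|}, \tag{2}$$

where $0/0=0$ and $c\le1/2$ depends only on $L$. Output $\hat x=x_t$, with $t$ uniform among the $\lceil T/2\rceil$ indices $t<T$ having the smallest $\|m_t\|$.

### 3.2 The One-Point Method

Let $A=\frac1n\sum_iA_i$ be a vector field. Its *tracker* with parameters $(\beta,B)$ starts from the average $a_0$ of $\lceil B/\beta\rceil$ samples $A_i(p_0)$, and updates

$$a_{t+1}=(1-\beta)a_t+\beta\,\widehat A(q_t),\qquad q_t=p_t+\frac{p_{t+1}-p_t}{\beta}. \tag{3}$$

Here $\widehat A$ averages $B$ fresh samples.

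For $m_t^y$, track $\nabla_yF$ with $\beta=\sqrt\tau$ and $B=\lceil\bar\sigma^2\tau^{-3/2}\rceil$.

For $m_t^x$, let $\lambda_k=2^k\lambda_0$ for $0\le k\le K$, where $\lambda_K$ is the first value that is at least $1/\tau$. Put $A_i^0=G_i^{\lambda_0}$ and $A_i^k=G_i^{\lambda_k}-G_i^{\lambda_{k-1}}$. Track each $A^k$ with

$$\beta_k=\min\{1,\,2^{k/2}(k+1)\sqrt\tau\},\qquad B_k=\lceil\beta_k4^{-k}(k+1)^4\tau^{-2}\rceil,$$

and let $m_t^x$ be the sum of these trackers. The rough levels have small variance, so they are cheap to track.

### 3.3 The Two-Point Method

Put $A_i=(G_i^{1/\tau},\nabla_yF_i)$ and $K'=\lceil\log_2T\rceil+1$. Let $m_0$ average $T$ samples $A_i(p_0)$. For $t\ge1$, let $2^k$ be the largest power of two dividing $t$. Draw a list $I_t$ of $\lceil K'2^k/\tau\rceil$ fresh blocks and set

$$m_t=m_{t-2^k}+\frac1{|I_t|}\sum_{i\in I_t}\big(A_i(p_t)-A_i(p_{t-2^k})\big). \tag{4}$$

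## 4 Main Results

### 4.1 Assumptions

**Definition 4.1.** In a *one-point visit*, the algorithm names $(x,y)$ and receives an independent uniform index $i$. It may then evaluate $\nabla f_i(x,y,z)$ and $\nabla g_i(x,z)$ at any number of points $z$. In a *two-point visit* it names two pairs $(x,y)$. Algorithms may be randomized and may remember everything. An algorithm is *$\epsilon$-accurate* on a class if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ on every instance in the class.

A round of FOSL or MemCS with exact gradients consists of $P$ one-point visits. Our lower bounds also hold when each round samples without replacement.

**Assumption 4.2.** Each $f_i$ is $1/L$-strongly concave in $y$ and $L$-Lipschitz in $(x,z)$. Each $g_i$ is $1/L$-strongly convex in $z$ and $L$-Lipschitz in $x$. All gradients and Hessians of $f_i$ and $g_i$ are $L$-Lipschitz.

These are Assumptions 4.3 and 4.4 of [1]. We make explicit that $f_i$ is Lipschitz in $z$, which [1, Lemma D.4] uses.

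**Assumption 4.3.** The quantities $\Phi(0)-\inf\Phi$, $\|y^*(0)\|$, $\max_i\|z_i^*(0)\|$ and $\mathcal H(0)$ are at most $L$.

**Assumption 4.4.** $\mathcal H(x)\le\sigma^2$ for all $x$, where $\sigma\in[1,\infty]$.

Let $\mathcal F(L,\sigma)$ be the resulting class. The choice $\sigma=\infty$ removes Assumption 4.4. Assumption 4.6 of [1] is applied there with block-specific $z_i$, and in that form it implies ours with $\sigma_{th}=\sigma$. Our hard instances satisfy it as written, with $\beta_{th}=1$ and $\sigma_{th}\le\sigma$.

The symbol $\lesssim$ hides constants that depend only on $L$. In the lower bounds these constants are absolute.

### 4.2 Complexity Analysis

Write $e(p)=\|y-y^*(x)\|$. The other assumptions already restrict heterogeneity.

**Proposition 4.5.** *Under Assumptions 4.2 and 4.3, for all $i,p,p'$,*

$$\|\nabla F_i(p)-\nabla F_i(p')\|^2\lesssim\|x-x'\|+e(p)^2+e(p')^2 .$$

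*In particular, $\mathcal H(x)\lesssim1+\|x\|$.*

The first term on the right is linear in the distance, whereas smoothness alone gives a quadratic. The next result reduces optimization to gradient estimation.

**Proposition 4.6.** *Under Assumptions 4.2 and 4.3, let $a=\max_{t<T}\mathbb E\|m_t-\nabla F(p_t)\|^2$. The loop (2) satisfies*

$$\max_{t\le T}\mathbb E\,e(p_t)^2\lesssim1+\sqrt a/\tau,\qquad \mathbb E\|\nabla\Phi(\hat x)\|^2\lesssim\tau^2+a .$$

**Theorem 4.7 (Upper bounds).** *Fix $L\ge1$. For all $n$, all $\sigma\in[1,\infty]$ and all small $\epsilon$, both methods are $\epsilon$-accurate on $\mathcal F(L,\sigma)$.*

1. *The one-point method makes $O(\min\{\sigma^2,\epsilon^{-1/2}\}\,\epsilon^{-7/4})$ visits.*
2. *The two-point method makes $O(\epsilon^{-3/2}\log^2(1/\epsilon))$ visits.*

*Each visit uses $O(\log(1/\epsilon))$ gradient evaluations.*

**Theorem 4.8 (One-point lower bound).** *There is an absolute constant $L_0$ with the following property. Let $\sigma\in[1,\infty]$, let $\epsilon$ be small, and let $n\ge\epsilon^{-5}$. In sufficiently high dimension, every one-point algorithm that is $\epsilon$-accurate on $\mathcal F(L_0,\sigma)$ needs*

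$$\Omega\!\left(\frac{\min\{\sigma^2,\epsilon^{-1/2}\}\;\epsilon^{-7/4}}{\log^5(1/\epsilon)}\right)$$

*visits in the worst case.*

**Theorem 4.9 (Unrestricted lower bound).** *For the same $L_0,\sigma,\epsilon,n$, every algorithm that is $\epsilon$-accurate on $\mathcal F(L_0,\sigma)$ must inspect $\Omega(\min\{\sigma^2,\epsilon^{-1/2}\}/\epsilon)$ distinct blocks in the worst case. This holds with scalar $x,y,z$, even if the algorithm chooses the blocks and receives their complete descriptions.*

Taking $\sigma=O(1)$ and $\sigma=\infty$ gives the table in Section 1.

## 5 Hard Instances

Both constructions use $g_i=z^2/2$ and functions $f_i=F_i$ that do not depend on $z$. Now $\tau$ is a large multiple of $\sqrt\epsilon$. Put $R=1/\tau$ and $\bar\sigma^2=\min\{\sigma^2,R\}$.

Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\Pi_\rho(u)=u\,\big(1-\varphi(\|u\|/\rho-1)\big).$$

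This map is the identity on the ball of radius $\rho$ and vanishes outside radius $2\rho$. It satisfies $\|D^j\Pi_\rho\|\lesssim\rho^{1-j}$ for $0\le j\le3$, in every dimension.

### 5.1 A Binary Counter

Let $M=\lceil2\log_2R\rceil$, $h=M\sqrt\tau$ and $\delta_\ell=2^{\ell/3}h$. Let $J$ be the largest integer with $\delta_J\le\delta_*$, where $\delta_*$ is a small absolute constant. Then $J+1\le M$ and $2^J\gtrsim M^{-3}\tau^{-3/2}$.

Take a complete binary tree of height $J$. Order its nodes in post-order: left subtree, right subtree, node. Write $v_1,v_2$ for the left and right children of $v$.

The variable $y$ consists of $2J+1$ *registers* $y_r\in\mathbb R^d$. The root has its own register. At each lower height, the left children share one register and the right children share another. Write $r(v)$ for the register of $v$. Write $\delta_v$ or $\delta_r$ for the scale $\delta_\ell$ at the corresponding height.

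By the Gilbert–Varshamov bound, there is a set $\mathcal U$ of at least $e^{d/8}$ unit vectors with pairwise distances at least $1$. Each node receives a *key* $u_v\in\mathcal U$. Put

$$\varrho_v=\|y_{r(v)}/\delta_v-u_v\|,$$

and say that $y$ *hits* $v$ if $\varrho_v\le1/3$.

Fix smooth nonincreasing functions $k,w,b:[0,\infty)\to[0,1]$, each constant near zero, and a constant $c_1\in(0,1)$ such that:

- $k=1$ on $[0,\frac18]$ and $k=0$ on $[\frac16,\infty)$;
- $w'\le-c_1$ on $[\frac18,\frac16]$ and $w=0$ on $[\frac14,\infty)$;
- $b'\le-c_1$ on $[\frac18,3]$ and $b=0$ on $[4,\infty)$.

Write $k_v=k(\varrho_v)$, and likewise $w_v$ and $b_v$. For $v$ at height $\ell$, define

$$U_v=\begin{cases}\delta_v^3b_v,&v\text{ a leaf},\\ S_{v_1}+k_{v_1}S_{v_2}+\delta_v^3k_{v_1}k_{v_2}b_v,&\text{otherwise},\end{cases}$$

$$S_v=\delta_v^3w_v+(2\ell+1)\delta_v^3k_v+(1-k_v)U_v .$$

Holding the keys of both children switches on $b_v$, which points toward the key of $v$. Holding that key frees all lower registers for reuse. Finally, put

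$$S=S_{\rm root},\qquad \Gamma(y)=\frac{c_1}2\sum_r\delta_r^3\sqrt{1+\|y_r/\delta_r\|^2}.$$

**Proposition 5.1.** *The following hold for every choice of keys.*

1. *$S\ge0$ and $\|D^jS\|\lesssim M^2\delta_J^{3-j}$ for $0\le j\le3$. Also $\nabla_{y_r}S=0$ when $\|y_r\|>5\delta_r$.*
2. *If $\varrho_{\rm root}>1/8$, then $\|\nabla(\Gamma-S)\|\gtrsim h^2$.*
3. *For each leaf $v$ there are functions $S^{<v}$ and $P_v$, depending only on keys before $v$, with these properties.*
   - *If $y$ hits no node $u\ge v$, then $S=S^{<v}+h^3P_vb_v$ near $y$.*
   - *If $y$ hits no node from the preceding leaf onward, then $P_v=0$ near $y$.*
   - *Everywhere, $0\le P_v\le 1$ and $\|\nabla(P_vb_v)\|\lesssim1/h$. This gradient vanishes in each register with $\|y_r\|>5\delta_r$.*

We now build the blocks. The upper-level variable is a pair $(s,x)$, where $s$ is scalar and $x$ has the same shape as $y$. Fix a small absolute constant $\rho_0$, and choose $\delta_*$ much smaller than $\rho_0$. Put $\tilde x=\Pi_{\rho_0}(x)$.

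Let $V$ satisfy $V'(s)=\tau(2\varphi(s/R-3)-1)$. Let $W(x)$ be a smooth nondecreasing function of $\|x\|$ that vanishes for $\|x\|\le\rho_0/2$ and has slope $1$ for $\|x\|\ge\rho_0$. Define

$$C(s,y)=M^{-2}\big(\Gamma(y)-\varphi(s/R-1)S(y)\big),$$

$$\begin{aligned}F_i={}&V(s)+W(x)+C(s,y)-\tfrac12\|y\|^2+\langle\Pi_1(y),\tilde x\rangle-\tfrac12\|\tilde x\|^2\\&+\zeta_is+\frac{\bar\sigma}{M}\,\varphi(s/R)\sum_r\langle\xi_{i,r},\Pi_{\bar\sigma}(y_r)\rangle .\end{aligned}\tag{5}$$

For $i\le\lfloor n/2\rfloor$, draw $\zeta_i\sim N(0,1/d)$ and $\xi_{i,r}\sim N(0,I/d)$ independently. Pair each such block with one that carries the negated values. If $n$ is odd, the last block gets zeros. The second line of (5) then averages to exactly zero.

The blocks agree in their $y$-gradients at $s=0$. The slope of $V$ forces $s$ to increase, and the counter switches on only after the heterogeneity has fully developed.

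### 5.2 A Scalar Example

Let $\psi_0$ be smooth, odd and nondecreasing, with $\psi_0(u)=u$ on $[-\frac12,\frac12]$ and $\psi_0=1$ on $[2,\infty)$. Put $\psi(x)=\psi_0(x-2R)$. For signs $\theta_i$ and a small absolute constant $c_2$, define

$$F_i(x,y)=\tau\int_0^x\psi(u)\,du-\frac{y^2}2+c_2\psi(x)\Pi_1(y)+c_2\theta_i\bar\sigma\,\varphi(x/R)\,\Pi_{\bar\sigma}(y). \tag{6}$$

The stationary point lies near $2R$, on a side determined by the mean of the signs.

## 6 Conclusion

With many blocks and exact block gradients, the heterogeneity assumption of [1] is worth a factor $\epsilon^{-1/2}$ to one-point methods. A second evaluation point gives the near-optimal rate $\widetilde O(\epsilon^{-3/2})$ without it.

We have not determined the logarithmic factors or the dependence on $L$. Our upper bounds do not cover noise within a block. The estimator (4) sometimes compares distant points, and whether two nearby points suffice remains open.

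## A Proofs of Preliminary Results

### A.1 Basic Properties

**Lemma A.1.** *Under Assumption 4.2:*

1. *$F_i$ is $O(1)$-smooth, $O(1)$-Lipschitz in $x$, and $1/L$-strongly concave in $y$.*
2. *The maps $y^*$, $\nabla\Phi$ and the Jacobian of $\nabla_yF_i$ are $O(1)$-Lipschitz.*
3. *For $\lambda\ge\lambda_0$, we have $\|G_i^\lambda-\nabla_xF_i\|\lesssim1/\lambda$, and the Jacobian of $G_i^\lambda$ is $O(\lambda)$-Lipschitz.*

*Proof.* For $0\le\alpha\le1/\lambda_0$, the function $g_i+\alpha f_i$ is $1/(2L)$-strongly convex in $z$, with bounded and Lipschitz Hessian. By the implicit function theorem, its minimizer has a bounded and Lipschitz Jacobian in $(x,y)$, uniformly in $\alpha$.

The chain rule and $\|\nabla_zf_i\|\le L$ then give part 1 and both Jacobian claims. Strong concavity makes $y^*$ Lipschitz, and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$.

Finally, strong convexity gives $\|z_i^\lambda-z_i^*\|\lesssim1/\lambda$. Expanding the optimality condition of $z_i^\lambda$ around $z_i^*$ yields

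$$\lambda(z_i^\lambda-z_i^*)=-[\nabla^2_{zz}g_i]^{-1}\nabla_zf_i+O(1/\lambda).$$

Expanding $\nabla_xg_i$ in the same way gives

$$G_i^\lambda=\nabla_xf_i-\nabla_{xz}^2g_i[\nabla_{zz}^2g_i]^{-1}\nabla_zf_i+O(1/\lambda)=\nabla_xF_i+O(1/\lambda).\qquad\square$$

### A.2 Proof of Proposition 4.5

The function $u(y)=F_i(x,y)-F_i(x',y)$ is $O(1)$-smooth, and $|u|\lesssim\|x-x'\|$ everywhere. One gradient step decreases it by $\Omega(\|\nabla u(y)\|^2)$. Hence

$$\|\nabla_yF_i(x,y)-\nabla_yF_i(x',y)\|^2\lesssim\|x-x'\| .$$

Average over $i$ and take $y=y^*(x')$. Strong concavity gives $\|y^*(x)-y^*(x')\|^2\lesssim\|x-x'\|$, and therefore

$$\|y-y'\|^2\lesssim\|x-x'\|+e(p)^2+e(p')^2 .$$

Smoothness in $y$ now proves the claim for $\nabla_yF_i$. The field $\nabla_xF_i$ is bounded and Lipschitz, so its squared increment is $O(\|x-x'\|+\|y-y'\|^2)$.

For the bound on $\mathcal H$, compare $(x,y^*(x))$ with $(0,y^*(0))$. $\square$

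### A.3 Proof of Proposition 4.6

Let $\Psi(p)=2\Phi(x)-F(x,y)-\inf\Phi$. This function is smooth, and it satisfies $\Psi(p_0)\lesssim1$ and $\Psi(p)\gtrsim e(p)^2$. Moreover,

$$\nabla_y\Psi=-\nabla_yF,\qquad \|\nabla_x\Psi-\nabla_xF\|\le C_1\|\nabla_yF\|$$

for some $C_1\ge1$ depending only on $L$.

Take $c=1/(2C_1)$ and write $d_t=\|m_t-\nabla F(p_t)\|$. By (2),

$$\Psi(p_{t+1})-\Psi(p_t)\le-c\tau\|m_t^x\|-\tau(1-cC_1)\|m_t^y\|+O(\tau d_t+\tau^2).$$

Summing shows that on every run, for all $t\le T$,

$$\Psi(p_t)+c\tau\sum_{s<t}\|m_s\|\lesssim1+\tau\sum_{s<T}d_s .$$

Taking expectations gives the first claim.

Every index eligible for output satisfies

$$\|m_t\|\le\frac2T\sum_{s<T}\|m_s\|\lesssim\tau+\frac1T\sum_{s<T}d_s .$$

Each index is chosen with conditional probability at most $2/T$. Since $\|\nabla\Phi(x_t)\|\lesssim\|\nabla F(p_t)\|\le\|m_t\|+d_t$, the second claim follows. $\square$

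## B Proof of Theorem 4.7

All queried points have $\|x\|\lesssim1/\tau$, so all lower-level minimizers have norm $O(1/\tau)$. Thus $O(\log(1/\tau))$ gradient steps compute each sample with error at most $\tau^3$. These errors change $m_t$ by $O(\tau^3\log(1/\tau))$, and we omit them below.

The iterates lie in a fixed bounded set, so $a$ is finite. For each method we prove

$$a\lesssim\tau^2+\tau\sqrt a. \tag{7}$$

This implies $a\lesssim\tau^2$, and Proposition 4.6 then gives the required accuracy.

### B.1 Bounds for the Tracker

**Lemma B.1.** *Suppose the Jacobian of $A$ is $\Lambda$-Lipschitz, and $\mathbb E\frac1n\sum_i\|A_i(q)\|^2\le v$ at every query point $q$. Then (3) satisfies*

$$\big(\mathbb E\|a_t-A(p_t)\|^2\big)^{1/2}\lesssim\Lambda\tau^2\,\frac{1-\beta}{\beta^2}+\sqrt{\beta v/B}.$$

*Proof.* We have $p_{t+1}=(1-\beta)p_t+\beta q_t$ and $\|q_t-p_t\|\le2\tau/\beta$. Taylor's theorem at $p_{t+1}$ gives

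$$\|(1-\beta)A(p_t)+\beta A(q_t)-A(p_{t+1})\|\lesssim\Lambda\tau^2(1-\beta)/\beta .$$

These remainders accumulate with geometric weights whose sum is at most $1/\beta$.

The rest of the error is a weighted sum of martingale differences. Its second moment $v_t$ satisfies $v_0\le\beta v/B$ and $v_{t+1}\le(1-\beta)^2v_t+\beta^2v/B$. Hence $v_t\le\beta v/B$ for all $t$. $\square$

### B.2 The One-Point Method

For $A=\nabla_yF$, we have $\Lambda=O(1)$ and $\|q_t-p_t\|\lesssim\sqrt\tau$. Propositions 4.5 and 4.6 allow us to take $v\lesssim\bar\sigma^2+\sqrt a/\tau$. Since $\bar\sigma\ge1$, Lemma B.1 bounds the mean squared error by $O(\tau^2+\tau\sqrt a)$.

For $A^k$, Lemma A.1 gives $\Lambda\lesssim2^k$ and $v\lesssim4^{-k}$. The root mean squared error is therefore $O(\tau/(k+1)^2)$. These errors sum to $O(\tau)$. Also $\sum_kA_i^k=G_i^{\lambda_K}$ is within $O(\tau)$ of $\nabla_xF_i$. This proves (7).

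The number of visits per step is

$$B+\sum_kB_k\lesssim\bar\sigma^2\tau^{-3/2}+K+\tau^{-3/2}\sum_{k\ge0}2^{-3k/2}(k+1)^5\lesssim\bar\sigma^2\tau^{-3/2}.$$

Initialization costs at most $O(\tau^{-1/2})$ times as much as one step. The total is $O(\bar\sigma^2\tau^{-7/2})$. $\square$

### B.3 The Two-Point Method

We claim that each difference in (4) has second moment $O(2^k\tau(1+\sqrt a/\tau))$.

- If $2^k\tau\le1$, smoothness and Lemma A.1 give $O((2^k\tau)^2+\tau^2)=O(2^k\tau)$.
- Otherwise, Propositions 4.5 and 4.6 give $O(2^k\tau+1+\sqrt a/\tau)$.

Each batch therefore has mean squared error $O((\tau^2+\tau\sqrt a)/K')$. By Assumption 4.3, the initial batch has mean squared error $O(\tau^2)$.

Unrolling (4) along the binary digits of $t$ involves the initial batch and at most $K'$ others. Their errors are orthogonal martingale differences. Adding the $O(\tau)$ bias of $G_i^{1/\tau}$ proves (7).

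Level $k$ occurs at most $T/2^k$ times. The total number of visits is thus $O(T+K'^2T/\tau)=O(\tau^{-3}\log^2(1/\tau))$. $\square$

## C Proofs of Proposition 5.1 and Theorem 4.8

### C.1 Proof of Proposition 5.1

A parent satisfies $\delta_v^3=2\delta_{v_1}^3$. Induction on the height gives

$$0\le U_v\le(2\ell+1)\delta_v^3,\qquad 0\le S_v\le(2\ell+2)\delta_v^3 .$$

Consequently $S$ is nondecreasing in each of $k_v,w_v,b_v$.

Define $\pi_{\rm root}=1$, $o_v=\pi_v(1-k_v)$, $\pi_{v_1}=o_v$ and $\pi_{v_2}=o_vk_{v_1}$. Unrolling the recursion gives

$$S=\sum_v\pi_v\,\delta_v^3\big[w_v+(2\ell+1)k_v+(1-k_v)k_{v_1}k_{v_2}b_v\big], \tag{8}$$

where $\ell$ is the height of $v$, and the factor $k_{v_1}k_{v_2}$ is omitted at leaves.

**Part 1.** Fix a height $\ell$, a point and a unit direction. For a function $f$ restricted to that line, put

$$\mathcal N(f)=\sum_{j=0}^3\delta_\ell^j\,|f^{(j)}(0)|/j!\,.$$

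By the Leibniz rule, $\mathcal N$ is submultiplicative. A node $u$ at height $\ell'\ge\ell$ satisfies

$$\mathcal N(k_u)+\mathcal N(1-k_u)\le\gamma_{\ell'}:=1+O(2^{-(\ell'-\ell)/3}).$$

We have $o_{v_1}=o_v(1-k_{v_1})$ and $o_{v_2}=o_vk_{v_1}(1-k_{v_2})$. For children at height $\ell'$, this gives

$$\mathcal N(o_{v_1})+\mathcal N(o_{v_2})\le\gamma_{\ell'}^2\,\mathcal N(o_v).$$

The product of the $\gamma_{\ell'}^2$ is bounded. Hence $\sum\mathcal N(\pi_v)\lesssim1$, where the sum runs over the nodes at height $\ell$.

Each bracket in (8) at that height has $\mathcal N\lesssim M$. Height $\ell$ therefore contributes $O(M\delta_\ell^{3-j})$ to the $j$th directional derivative. Summing over heights proves the bound, because directional derivatives control the norm of a symmetric tensor.

All three profiles are constant for $\varrho_v\ge4$. This gives the statement about $\|y_r\|>5\delta_r$.

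**Part 2.** Start at the root and maintain a node $v$ with $\varrho_v>1/8$. Stop if $\varrho_v\le1/6$, if $v$ is a leaf, or if both children have $\varrho\le1/8$. Otherwise move to the first child with $\varrho>1/8$.

At the stopping node $v$, every proper ancestor has $k=0$, and every left sibling passed over has $k=1$. In particular $\pi_v=1$.

Let $r=r(v)$ and freeze all other registers. Any other node $v'$ using register $r$ has a different parent. It is thus a proper descendant of a node $u$ whose sibling is a proper ancestor of $v$.

- If $u$ is a left child, then $k_u=1$.
- If $u$ is a right child, then its sibling has $k=0$.

In both cases the contribution of $v'$ is multiplied by zero. So $S$ depends on $y_r$ only through $\varrho_v$, and it is nonincreasing in $\varrho_v$.

Suppose $\varrho_v\le3$. The term $w_v$ (if $\varrho_v\le1/6$) or the term $b_v$ (otherwise) gives $\|\nabla_{y_r}S\|\ge c_1\delta_v^2$. On the other hand, $\|\nabla_{y_r}\Gamma\|\le c_1\delta_v^2/2$.

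Suppose $\varrho_v>3$. Then $\|y_r\|>2\delta_v$, and $-\nabla_{y_r}S$ is a nonnegative multiple of $y_r-\delta_vu_v$. Its component along $y_r$ is nonnegative. The component of $\nabla_{y_r}\Gamma$ along $y_r$ is at least $c_1\delta_v^2/\sqrt5$.

In both cases $\|\nabla(\Gamma-S)\|\gtrsim\delta_v^2\ge h^2$.

**Part 3.** For every node $u$ except the first, the coefficient of $b_u$ in (8) contains the factor $k_{u^-}$, where $u^-$ is the predecessor of $u$. For an internal node, $u^-$ is its right child. For a leaf, $u^-$ is the left sibling at the last right turn on the path to $u$.

If no node $u\ge v$ is hit, then $k_u=w_u=0$ near $y$ for all these nodes. Among them, only $b_v$ survives in (8).

Let $S^{<v}$ be (8) with $k_u,w_u,b_u$ set to zero for all $u\ge v$. Let $P_v$ be the product of the $k_u$ over the left siblings at the right turns on the path to $v$. Then $S=S^{<v}+h^3P_vb_v$ near $y$.

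The product $P_v$ has at most one factor per height, so $\|\nabla P_v\|\lesssim\sum_\ell1/\delta_\ell\lesssim1/h$. The support statement follows as in part 1. Unless $v$ is the first leaf, $P_v$ contains $k_{v^-}$, and $v^-$ is the preceding leaf or a later node. This gives the vanishing of $P_v$. $\square$

### C.2 The Instance Belongs to the Class

As $d\to\infty$, with probability tending to one, all $|\zeta_i|\le1$ and all $\|\xi_{i,r}\|\le2$. Assume this event holds.

Proposition 5.1 gives $\|\nabla_yC\|\lesssim\delta_*^2$, $\|\nabla_y^2C\|\lesssim\delta_*$ and $\|\nabla_y^3C\|\lesssim1$. Derivatives of $C$ that involve $s$ are bounded as well.

The last term of (5) has the following properties.

- Its $y$-gradient has squared norm $O(\bar\sigma^2/M)$, and vanishes at $s=0$.
- Its $y$-Hessian is $O(1/M)$.
- Its $s$-derivative is $O(\bar\sigma^2/R)=O(1)$.
- Its remaining derivatives of orders two and three are bounded.

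It follows that $\nabla_y^2F_i=-I+O(\delta_*+\rho_0+1/M)$. Assumption 4.2 holds with an absolute constant, $\mathcal H(0)=0$, and $\mathcal H\le\bar\sigma^2$.

The optimality condition for $y^*$ gives $\|y^*\|\lesssim\rho_0+\delta_*^2$. Hence $\Pi_1$ is the identity near $y^*$, and

$$y^*=\tilde x+\nabla_yC(s,y^*),\qquad \nabla_x\Phi=\nabla W(x)+D\Pi_{\rho_0}(x)^\top\nabla_yC(s,y^*). \tag{9}$$

At the origin, $y^*=0$. Substituting $y=\tilde x$ shows that $\Phi\ge\inf V-O(1)$, and $V(0)-\inf V\le4$. So Assumption 4.3 holds.

### C.3 A Small Gradient Requires the Root Key

We show that $\|\nabla\Phi(s,x)\|\gtrsim\tau$ unless $x$ hits the root.

If $s\le2R$, then $\partial_s\Phi\le-\tau$, because $V'=-\tau$ and $S\ge0$. So assume $s>2R$. Then $C=(\Gamma-S)/M^2$, and there are three cases.

1. **$\|x\|\ge\rho_0$.** By (9), $\|\nabla_x\Phi\|\ge1-O(\delta_*^2)$.

2. **$\rho_0/2\le\|x\|<\rho_0$.** Here $\|y^*\|\ge\rho_0/4>5(\sum_r\delta_r^2)^{1/2}$, so some register has $\|y_r^*\|>5\delta_r$. In that register, $\nabla_{y_r}C=\alpha y_r^*$ with $0<\alpha<1$, and this vector has norm $\gtrsim\delta_r^2/M^2\ge\tau$. By (9), $x_r=(1-\alpha)y_r^*$. Thus $\nabla_{x_r}W$ points in the same direction, and no cancellation occurs.

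3. **$\|x\|<\rho_0/2$.** Here $\nabla_x\Phi=\nabla_yC(s,y^*)$. By Proposition 5.1, its norm is $\gtrsim h^2/M^2=\tau$ unless $\varrho_{\rm root}(y^*)\le1/8$. In that event, $\|x-y^*\|\lesssim\delta_J^2$ implies that $x$ hits the root.

### C.4 Proof of Theorem 4.8

Draw the keys independently and uniformly from $\mathcal U$. Put

$$Q=\big\lfloor c_3\bar\sigma^2/(M^2\tau^2)\big\rfloor$$

for a small absolute constant $c_3$. Consider an algorithm that makes $N<2^JQ$ visits. Regard its output $x$ as the $y$-argument of one more query.

Since $N\lesssim\epsilon^{-9/4}$, the probability of drawing twice from one pair of blocks, or of drawing the unpaired block, is $O(N^2/n)=o(1)$. This also holds for rounds sampled without replacement. At this cost, we may assume that every visit receives fresh independent Gaussian noise.

Split the queries into $2^J$ consecutive windows of length $Q$. Associate window $t$ with the $t$th leaf $v^t$. Let $E_t$ be the event that no query in the first $t$ windows hits a node $u\ge v^t$. Let $E_0$ be the sure event.

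Fix $t$ and write $v=v^t$. Define two auxiliary runs of the algorithm over the first $t$ windows.

- Run 0 always answers with $S^{<v}$ in place of $S$.
- Run 1 does the same before window $t$, and uses $S^{<v}+h^3P_vb_v$ during window $t$.

Let $\mathsf H$ be the event that some query of the run hits a node $u\ge v$. By Proposition 5.1, on $E_{t-1}$ the real run agrees with run 1 up to and including the first such query. Hence

$$\Pr(E_{t-1}\setminus E_t)\le\Pr\nolimits_1(\mathsf H).$$

Run 0 is independent of the keys of the nodes $u\ge v$. In each register, a query is within distance $1/3$ of at most one element of $\mathcal U$, after scaling. Therefore

$$\Pr\nolimits_0(\mathsf H)\le2^JQ\cdot2^{J+1}e^{-d/8}.$$

Now condition on all keys and compare the two runs during window $t$. Their answers have the same law when $s\le R$.

When $s>R$, the answers differ by a shift of the mean. Its $y$-part has norm $O(\tau)$. It lies in registers with $\|y_r\|\le5\delta_r$, where the noise is $N(0,\bar\sigma^2I/(M^2d))$. Its $s$-part has size $O(\tau h/R)=O(\tau/\bar\sigma)$, and the noise in that coordinate is $N(0,1/d)$. The noise is independent across these components and the remaining registers.

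The squared Mahalanobis length of the shift is therefore $O(dM^2\tau^2/\bar\sigma^2)$. A Gaussian shift of squared Mahalanobis length $\kappa$ has a likelihood ratio with second moment $e^\kappa$. By successive conditioning, the likelihood ratio of run 1 to run 0 has second moment at most

$$\exp\big(O(Q\,dM^2\tau^2/\bar\sigma^2)\big)\le e^{d/16},$$

provided $c_3$ is small. The Cauchy–Schwarz inequality gives

$$\Pr\nolimits_1(\mathsf H)\le\big(2^{2J+1}Q\,e^{-d/16}\big)^{1/2}.$$

Choose $d$ large, depending only on $n$ and $\epsilon$, and sum over $t$. With probability at least $3/4$, the instance belongs to the class and the output does not hit the root.

Some fixed instance in the class therefore has $\mathbb E\|\nabla\Phi(\hat x)\|^2\gtrsim\tau^2$, by Section C.3. This exceeds $\epsilon$ when $\tau/\sqrt\epsilon$ is a large enough constant. Finally,

$$2^JQ\gtrsim\bar\sigma^2\tau^{-7/2}M^{-5},$$

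which is the claimed bound. $\square$

## D Proof of Theorem 4.9

In (6), we have $\partial_y^2F_i=-1+O(c_2)$. The last term has $x$-derivative $O(\bar\sigma^2/R)=O(1)$. Its $y$-derivative is $O(c_2\bar\sigma)$ and vanishes at $x=0$. All derivatives of orders two and three are bounded.

Let $\bar\theta$ be the mean of the signs, and put $\mu=c_2\bar\sigma\bar\theta$. Suppose that

$$\tau/c_2\le|\mu|\le3\tau/c_2. \tag{10}$$

Then $y^*(x)=c_2\psi(x)+\mu\varphi(x/R)$ lies in $[-1,1]$, and

$$\Phi(x)=\tau\int_0^x\psi(u)\,du+\tfrac12\big(c_2\psi(x)+\mu\varphi(x/R)\big)^2 .$$

The initial gap is $O(1)$, so the instance belongs to $\mathcal F(L_0,\sigma)$.

For $x\le R$, we have $\Phi'=-\tau+O(\tau^2)$. For $x\ge R$, put $u=x-2R$. Then

$$\Phi'=\tau\psi+c_2(c_2\psi+\mu)\psi' .$$

- If $|u|\ge1/2$, the two terms cannot have opposite signs, so $|\Phi'|\ge\tau/2$.
- If $|u|\le1/2$, then $\Phi'=(\tau+c_2^2)u+c_2\mu$. This has absolute value at least $\tau$ whenever $u\mu\ge0$.

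Thus any point with $|\Phi'|<\tau/2$ reveals the sign of $\mu$.

Put $\beta=\tau/(c_2^2\bar\sigma)$. Choose a uniform sign $\omega$, and draw the $\theta_i$ independently with mean $2\omega\beta$. By Chebyshev's inequality, (10) holds with $\operatorname{sign}\mu=\omega$, except with probability $1/(n\beta^2)=o(1)$.

Inspecting a block reveals only $\theta_i$. After $N$ inspections, the two transcript laws have Kullback–Leibler divergence $O(N\beta^2)$. If $N\beta^2$ is a sufficiently small constant, Pinsker's inequality shows that every guess of $\omega$ fails with probability at least $1/4$.

Some instance in the class then has $\mathbb E|\Phi'(\hat x)|^2\ge\tau^2/20>\epsilon$. Hence $N\gtrsim\bar\sigma^2/\tau^2$ is necessary. $\square$

**Remark D.1.** The Lipschitz condition in $x$ is essential for the rate $\epsilon^{-3/2}$. Take $\bar\sigma=R$ in (6). The instance satisfies Assumptions 4.2 and 4.3, except that its Lipschitz constant in $x$ becomes $O(1+|y|)$. The same proof then gives the lower bound $\Omega(\epsilon^{-2})$ for all algorithms.
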